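\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\DA}{D_{\mathrm{A}}}
\newcommand{\DD}{D_{\mathrm{D}}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vp}{\mathbf{p}}

\begin{document}

\title{Wireless Federated Aggregation with Imperfect CSI:\\
The Analog--Digital Threshold over All Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Digital and analog uplinks for wireless federated learning (FL) are usually
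compared by analyzing one scheme of each kind. This leaves open whether some
other code is much better than both. We determine, up to logarithmic factors,
the smallest error that any code can achieve in one aggregation round over a
block Rayleigh fading channel. There are $N$ devices with power $P$ and $T$
channel uses per model parameter. Their channel estimates have correlation
$\rho\geq 1/\sqrt2$ with the true channels, and the server knows the channels
exactly. The error has a threshold at $T\approx(1-\rho^2)N$. Below it, uncoded
over-the-air computation (AirComp) is optimal, and no nonlinear or hybrid code
removes the error floor caused by imperfect channel state information (CSI).
Above it, the better of AirComp and a grouped digital scheme is optimal, and
the digital scheme wins when $TP\gtrsim 1/(1-\rho^2)$. For fixed $\rho<1$ and
$P$, the minimax mean squared error of the average gradient is $\Theta(1/N)$
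throughout $1\leq T\leq N^{1-\epsilon}$. It then falls to $N^{-2+o(1)}$ within
a polylogarithmic window around $T=N$. All bounds are uniform in the model
dimension. The converse uses polynomial interpolation to turn any decoder that
beats the floor into a decoder for the gradient of a single device.
\end{abstract}

\begin{IEEEkeywords}
Federated learning (FL), over-the-air computation (AirComp), digital
communication, imperfect CSI, converse bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{raining} models at the wireless edge changes what an uplink
has to deliver. In federated learning (FL), a parameter server (PS) needs only
the average of the gradients held by many devices, and it needs this average
within a short deadline. The channel itself adds the transmitted signals. A
basic design question is whether to avoid this addition or to use it.

Conventional digital transmission avoids it. Each device quantizes its gradient
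and sends a separate packet, and lost packets are left out of the aggregate
\cite{chen}. The devices need no channel state information (CSI), but the
latency grows with their number. Over a Gaussian channel without fading, this
separation can be far from optimal for statistical estimation \cite{lee}.

Analog transmission, or over-the-air computation (AirComp), uses the addition.
The devices invert their channels and transmit uncoded gradients at the same
time \cite{zhu}. The latency no longer depends on the number of devices, but
every channel estimation error becomes an error in an aggregation weight. For
linear transceivers, this produces a floor that persists at infinite power
\cite{floor,imperfect}.

Many codes lie between these two designs. Lattice codes compute sums reliably
and can exchange bandwidth for accuracy \cite{ng07,ng11}, although they are
sensitive to channel estimation errors \cite{pappi}. More recent proposals use
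bit slicing \cite{slicing}, shared codebooks \cite{qiao}, or layered lattices
without transmitter CSI \cite{aircpu}. One might therefore expect a gradual
trade-off, in which a latency of, say, $N^{0.9}$ channel uses per parameter for
$N$ devices removes most of the analog floor.

Yao \emph{et al.} \cite{yao} compared a digital and an analog scheme under
common latency and power constraints. They found that the first is limited by
bandwidth and the second by CSI accuracy and power efficiency. They also argued,
without proof, that more advanced designs would face the same limits. A recent
survey still lists a systematic comparison of the two approaches as open
\cite{survey}. The converse bounds known to us do not settle the question.
Those in \cite{lee,jha} concern channels without fading. Those in
\cite{mismatch,duality} concern reliable computation with two transmitters.
The aligned-images method \cite{ais} bounds degrees of freedom and requires
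fresh channel uncertainty in each channel use, which block fading does not
provide. Finally, the usual cut-set argument reveals some gradients to the PS.
A PS that knows the channel can then subtract those devices exactly, so the
resulting bound does not depend on the CSI accuracy.

In this paper, we carry out the comparison over all codes, for the fading and
CSI model of \cite{yao}. Our contributions are the following.
\begin{itemize}
\item We prove that the CSI floor applies to every code until the number $T$ of
channel uses per parameter is nearly $(1-\rho^2)N$, where $\rho$ is the
estimation accuracy. The bound holds for every model dimension, even when the
PS knows all channels exactly. For fixed $\rho$ and power, a latency of
$N^{1-\epsilon}$ improves on a single uncoded transmission by at most a
constant factor.

\item We prove that removing the floor also requires an energy of about
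$1/(1-\rho^2)$ per parameter, however large the latency is.

\item We give an analog scheme and a digital scheme that meet these bounds.
This determines the minimax error as a function of the device number, latency,
power, and CSI accuracy, up to logarithmic factors in the error and in the
location of the threshold.
\end{itemize}

The converse combines three classical tools: the Hoeffding decomposition
\cite{hoeffding,efron}, the submodularity of the entropy of sums
\cite{kv,madiman}, and Minsky--Papert symmetrization \cite{mp}. Its
interpolation step is inspired by lower bounds on the approximate degree of the
OR function \cite{ns,spalek}. The new ingredient is a reduction that applies
the decoder to sums of several weakly informative observations of one device.
The two schemes are assembled from known components, which are credited in
Section~V.

Section~II defines the model and the class of codes, and Section~III collects
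the lemmas. Section~IV states the bounds and the resulting comparison.
Section~V describes the schemes, and Section~VI concludes. The longer proofs
are in the appendices.

\emph{Notation:} Vectors are in boldface, $[N]=\{1,\ldots,N\}$, and $\|\cdot\|$
is the Euclidean norm. Mutual information $I$ and differential entropy $\ent$
are in nats. The letters $c$ and $C$ denote positive absolute constants.

\section{System Model and Communication Framework}

\subsection{Federated Learning Model}

The PS minimizes $F=\frac1N\sum_{k=1}^N F_k$. In a given round, device $k$
holds a gradient $\vg_k\in\mathbb{R}^d$ with $\|\vg_k\|\leq\gamma$, and the PS
estimates $\vg=\frac1N\sum_k\vg_k$. We use the normalized inputs and their sum,
\begin{equation}
\vs_k=\frac{\sqrt d}{\gamma}\,\vg_k,\qquad \|\vs_k\|^2\leq d,\qquad
\vu=\sum_{k=1}^N\vs_k .
\end{equation}

\subsection{Uplink Transmission Model}

A round has $n=Td$ complex channel uses, over which the fading is constant. The
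PS receives
\begin{equation}
\vy=\sum_{k=1}^N h_k\vx_k+\vz,\qquad \vz\sim\mathcal{CN}(\mathbf 0,\mathbf I_n),
\qquad \|\vx_k\|^2\leq nP .
\end{equation}
The power constraint holds in every realization. As in \cite{yao}, the gain and
its estimate $\hat h_k$ are related by
\begin{equation}
h_k=\rho\hat h_k+\sigma v_k,\qquad \sigma^2=1-\rho^2,
\end{equation}
where all $\hat h_k$ and $v_k$ are independent $\mathcal{CN}(0,1)$ variables.
We take equal path losses. The lower bounds remain valid for unequal path
losses if $P$ is the largest power budget after path loss.

\subsection{A Framework Containing All Codes}

Let $W$ consist of all the estimates $\hat h_1,\ldots,\hat h_N$ and any shared
randomness. It is independent of the errors $v_k$ and of $\vz$. A \emph{code}
consists of measurable maps
\begin{equation}
\vx_k=\psi_k(\vs_k,W),\qquad \hat\vu=\phi(\vy,\vh,W),\qquad
\vh=(h_1,\ldots,h_N),
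\end{equation}
that respect the power constraint. Private random seeds can be included in $W$.
The decoder knows the true channels, but the devices do not learn them during
the round. Device sampling is included, since a device may send
$\vx_k=\mathbf 0$. So are power control, quantization, channel coding, lattice
coding, and learned encoders.

The error of a code and the minimax error are
\begin{equation}
D=\sup_{\vs_1,\ldots,\vs_N}\frac1d\,\E\|\hat\vu-\vu\|^2,\qquad
D^*=\inf_{\text{codes}}D ,
\end{equation}
where the expectation is over $W$, $\vh$, and $\vz$. The corresponding mean
squared errors of the average gradient are
\begin{equation}\label{mse}
\mathrm{MSE}=\gamma^2D/N^2,\qquad \mathrm{MSE}^*=\gamma^2D^*/N^2 .
\end{equation}
The results are expressed through
\begin{equation}
\Gamma=TP,\qquad \nu=(1-\rho^2)N,\qquad \omega=\frac N\Gamma,\qquad
\ell=\ln(N\Gamma),\qquad R=\ln\big(N(1+NP)\big).
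\end{equation}
Here $\Gamma$ is the energy per parameter. Up to constants, $\nu$ is the
expected number of devices whose estimation error is as large as their gain.
Likewise, $\omega$ is the expected number whose received energy per parameter
is below the noise level.

\section{Preliminaries}

\subsection{Aggregation Error and Optimality Gap}

The first lemma relates (\ref{mse}) to the optimality gap studied in
\cite{yao}. Part (a) is standard \cite{fs}.

\begin{lemma}\label{lem:gap}
(a) Let $F$ be $\mu$-strongly convex and $L$-smooth, and let the local
gradients at the iterates have norm at most $\gamma$. If a code is used in each
round over independent channels, then gradient descent with step $1/L$
satisfies $\limsup_m\E F(\vw_m)-\min F\leq\mathrm{MSE}/(2\mu)$.

(b) For the losses $F_k(\vw)=\vg_k^T\vw+\frac\mu2\|\vw\|^2$ with
$\|\vg_k\|\leq\gamma$, the minimax expected optimality gap after one uplink
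round equals $\mathrm{MSE}^*/(2\mu)$.
\end{lemma}

\begin{IEEEproof}
Smoothness gives
$F(\vw-\hat\vg/L)\leq F(\vw)-\|\vg\|^2/(2L)+\|\hat\vg-\vg\|^2/(2L)$ for
$\vg=\nabla F(\vw)$. Using $\|\vg\|^2\geq2\mu(F(\vw)-\min F)$ and iterating
proves (a). In (b), the gap of any output $\vw$ is $\|\mu\vw+\vg\|^2/(2\mu)$,
so choosing $\vw$ is the same as choosing the estimate $-\mu\vw$ of $\vg$.
\end{IEEEproof}

\subsection{Preliminary Lemmas}

\begin{lemma}[Known facts]\label{lem:known}
(a) \cite{hoeffding,efron} Let $V_1,\ldots,V_N$ be independent given $W$. A
square-integrable vector function $\ve$ of $(W,V_1,\ldots,V_N)$ has an
orthogonal decomposition $\ve=\sum_{A\subseteq[N]}\ve_A$, where $\ve_A$ depends
only on $W$ and $V_A=(V_k)_{k\in A}$. Moreover,
$\E[\ve\mid W,V_B]=\sum_{A\subseteq B}\ve_A$ for every $B$.

(b) \cite{kv,madiman} For independent random vectors $\mathbf a,\mathbf b,
\mathbf c$, whenever the entropies are finite,
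\[
\ent(\mathbf a+\mathbf b+\mathbf c)+\ent(\mathbf b)\leq
\ent(\mathbf a+\mathbf b)+\ent(\mathbf b+\mathbf c).
\]
\end{lemma}

\begin{lemma}\label{lem:info}
Let $\mathbf a$ be a sum of $j$ independent vectors, each uniform on
$\{\pm1\}^d$. Every estimate $\hat{\mathbf a}$ based on an observation $O$
satisfies $\E\|\hat{\mathbf a}-\mathbf a\|^2\geq j\,(d-2I(\mathbf a;O))$.
\end{lemma}

\begin{IEEEproof}
Each coordinate satisfies $\E e^{\lambda a_i}\leq e^{j\lambda^2/2}$. The
variational formula for relative entropy therefore gives
$\E(\E[a_i\mid O])^2\leq2jI(a_i;O)$. The coordinates are independent, so
$\sum_iI(a_i;O)\leq I(\mathbf a;O)$. The smallest mean squared error is
$jd-\sum_i\E(\E[a_i\mid O])^2$, and the claim follows.
\end{IEEEproof}

For an integer $r\geq1$, put $m=4r-2$. Let $\epsilon_i=1$ for $i\leq m/2$ and
$\epsilon_i=-1$ for $m/2<i\leq m$. Define
\begin{equation}
t(\bm\chi)=\sum_{i=1}^m\epsilon_i\chi_i\quad\text{for }\bm\chi\in\{0,1\}^m,
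\qquad \mathcal T=\{\pm1,\pm3,\ldots,\pm(2r-1)\}.
\end{equation}
For a function $G$ on $\{0,1\}^m$, let $\overline G(t)$ be its average over the
set $\{\bm\chi:t(\bm\chi)=t\}$.

\begin{lemma}\label{lem:interp}
There are weights $(\lambda_t)_{t\in\mathcal T}$ with
\begin{equation}\label{weights}
\sum_{t\in\mathcal T}\lambda_t=1,\qquad
|\lambda_t|\leq\frac{e^{-t^2/(4r)}}{|t|},
\end{equation}
such that $\sum_{t\in\mathcal T}\lambda_t\overline G(t)=\overline G(0)$ for
every polynomial $G$ of degree at most $2r-1$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:interp}.
\end{IEEEproof}

\section{Comparison over All Codes}

\subsection{Converse Bounds}

The following theorem is the main technical result. It does not require the
estimates to be Rayleigh distributed.

\begin{theorem}[Any Code]\label{thm:converse}
Let $\sigma>0$, and allow $(\hat h_1,\ldots,\hat h_N)$ to have any joint law
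for which $\E|h_k|^2\leq1$ for all $k$. Let $r\geq1$ be an integer with
$N^{1-1/(2r)}\geq16r$, and let $0<\tau\leq\sigma^2/(4r)$. Define
\begin{equation}
q=\frac1N\sum_{k=1}^N\E\,e^{-2\rho^2|\hat h_k|^2/\sigma^2},\qquad
M=\frac{Nq\tau}{\sigma^2}.
\end{equation}
If
\begin{equation}\label{hyp}
2^{10}\,r^2N^{1/(2r)}\;T\,\min\left\{\frac RM,\ \tau P\right\}<1,
\end{equation}
then every code has $D>M/32$, for every $d\geq1$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

\begin{remark}
The proof hides a weak copy of one device's codeword in each of $m$ separate
crowds of other devices. These $m$ observations reveal little about that
device. However, the sum of any subset of them is a possible partial channel
output, so the decoder can be applied to it. As a function of the subset, the
contribution of the crowds is almost a polynomial of low degree. An accurate
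decoder returns the hidden gradient when its total gain is nonzero, and returns
no part of it when the copies cancel. Lemma~\ref{lem:interp} removes the
polynomial and keeps this jump. It thus recovers a gradient that the
observations cannot reveal.
\end{remark}

For Rayleigh fading, the two terms of the minimum in (\ref{hyp}) give parts (a)
and (b) below. Part (c) is a standard cut-set bound.

\begin{corollary}\label{cor:lower}
Let $N\geq200$ and $\Gamma\geq1$.
\begin{itemize}
\item[(a)] If $N^{1-1/(2r)}\geq16r$ and $2^{13}r^3N^{1/(2r)}RT<\nu$ for an
integer $r\geq1$, then $D^*\geq\nu/(256r)$.
\item[(b)] For every $T$, $D^*\geq2^{-17}\lceil\ln N\rceil^{-2}\min\{\nu,\omega\}$.
\item[(c)] For every $T$, $D^*\geq\frac1{32}\min\{\sqrt\omega,\omega\}$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\subsection{Achievable Errors}

The schemes behind the next two theorems are described in Section~V.

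\begin{theorem}[Digital Transmission]\label{thm:digital}
Let $N\geq200$, $\rho^2\geq1/2$, and $\Gamma\geq\max\{1,2^{11}\ell^2\}$. If
$T\geq16\ell^2+2^{12}\ell^3\nu$, then the grouped digital scheme has
$D\leq2^{13}\ell^2\omega$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:digital}.
\end{IEEEproof}

\begin{theorem}[Analog Transmission]\label{thm:analog}
Let $\rho^2\geq1/2$, $0<\tau\leq1$, and $J=\lceil\log_2(1/\tau)\rceil$. If
$T\geq J+1$, then the analog scheme with cutoff $\tau$ is unbiased and has
\begin{equation}\label{analog}
D\leq2N\tau+8\nu\left(1+\ln\frac1\tau\right)
+8\min\left\{\frac2{\Gamma\tau},\ (J+1)\omega\right\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:analog}.
\end{IEEEproof}

\subsection{The Minimax Error}

Define the analog and digital error levels by
\begin{equation}
\DA=\nu+\min\{\sqrt\omega,\omega\},\qquad \DD=\omega .
\end{equation}

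\begin{theorem}[Analog--Digital Threshold]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all
$d\geq1$, $N\geq200$, $1/2\leq\rho^2\leq1$, $\Gamma\geq1$, and $T\geq2\ell$.
If $T\leq c\,\nu/\ell^4$, then
\begin{equation}\label{below}
\frac c\ell\,\DA\ \leq\ D^*\ \leq\ C\ell\,\DA .
\end{equation}
If $T\geq C\ell^3(1+\nu)$, then
\begin{equation}\label{above}
\frac c{\ell^2}\min\{\DA,\DD\}\ \leq\ D^*\ \leq\ C\ell^2\min\{\DA,\DD\}.
\end{equation}
The upper bound in (\ref{below}) and the lower bound in (\ref{above}) hold for
all $T\geq2\ell$.
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{thm:analog} with $\tau=\min\{(N\Gamma)^{-1/2},1/\Gamma\}$.
Then $\ln(1/\tau)\leq\ell$, $J+1\leq2\ell$, and
$N\tau=\min\{\sqrt\omega,\omega\}$. If $\omega\geq1$, we have
$1/(\Gamma\tau)=\sqrt\omega$. If $\omega<1$, we use the second term of the
minimum in (\ref{analog}). In both cases $D^*\leq C\ell\DA$.

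For the lower bound in (\ref{below}), take $r=\lceil\ln N\rceil\leq2\ell$. Then
$N^{1/(2r)}\leq\sqrt e$ and $N^{1-1/(2r)}\geq16r$. Also $R\leq3\ell$, because
$P\leq\Gamma$. Corollary~\ref{cor:lower}(a) thus applies when $c$ is small
enough, and we combine it with part (c).

The lower bound in (\ref{above}) follows from parts (b) and (c), since
$\min\{\DA,\DD\}\leq\min\{\nu,\omega\}+\min\{\sqrt\omega,\omega\}$. For the
upper bound, it remains to show that $D^*\leq C\ell^2\omega$. This is
Theorem~\ref{thm:digital} if $\Gamma\geq2^{11}\ell^2$. Otherwise,
Theorem~\ref{thm:analog} with $\tau=1$ gives $D^*\leq11N\leq C\ell^2\omega$.
\end{IEEEproof}

\begin{corollary}\label{cor:fixed}
Fix $\rho^2\in[1/2,1)$ and $P>0$, and let $N\to\infty$ with $d$ arbitrary.
\begin{itemize}
\item[(a)] For each $\epsilon\in(0,1)$ and all large $N$, uniformly over
$1\leq T\leq N^{1-\epsilon}$,
\[
\frac{\epsilon(1-\rho^2)}{512}\cdot\frac{\gamma^2}{N}
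\ \leq\ \mathrm{MSE}^*\ \leq\ 11\,\frac{\gamma^2}{N}.
\]
\item[(b)] If $T=N^{\beta+o(1)}$ with $\beta\geq1$ and $T\geq N\ln^4N$, then
$\mathrm{MSE}^*=\gamma^2N^{-1-\beta+o(1)}$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
For (a), take $r=\lceil1/\epsilon\rceil\leq2/\epsilon$ in
Corollary~\ref{cor:lower}(a), whose proof does not use $\Gamma\geq1$. Its
hypothesis holds for large $N$, since $N^{1/(2r)}T\leq N^{1-\epsilon/2}$ and
$R=O(\ln N)$. The upper bound is Theorem~\ref{thm:analog} with $\tau=1$. In
(b), $\omega<1$ for large $N$, so $\min\{\DA,\DD\}=\omega$ in (\ref{above}).
\end{IEEEproof}

Table~\ref{tab} summarizes the comparison. In the table and in the discussion
below, logarithmic factors are suppressed.

\begin{table}[!t]
\renewcommand\arraystretch{1.3}
\centering
\caption{Minimax Aggregation Error up to Logarithmic Factors}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Latency & Energy per parameter & $D^*$ & Optimal scheme\\
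\hline
$T\lesssim(1-\rho^2)N$ & any $TP\geq1$ & $\nu+\min\{\sqrt\omega,\omega\}$ & Analog\\
\hline
$T\gtrsim(1-\rho^2)N$ & $TP\lesssim1/(1-\rho^2)$ & $\nu+\min\{\sqrt\omega,\omega\}$ & Analog\\
\hline
$T\gtrsim(1-\rho^2)N$ & $TP\gtrsim1/(1-\rho^2)$ & $\omega$ & Digital\\
\hline
\end{tabular}
\end{table}

\subsubsection{Impact of Latency and Device Number}
There is no gradual trade-off between latency and the CSI floor. For fixed
$\rho$ and $P$, the MSE stays of order $1/N$ until the latency is almost
sufficient for every device to transmit separately. It then drops by a factor
of about $N$. Hybrid designs cannot provide polynomial gains in between.

\subsubsection{Impact of Transmit Power}
Power enters Corollary~\ref{cor:lower}(a) only through $R$. Hence no power that
is polynomial in $N$ moves the threshold by more than a logarithmic factor.
Above the threshold, digital transmission makes better use of power only when
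$\Gamma\gtrsim1/(1-\rho^2)$. At lower energy, the analog scheme is optimal
however much bandwidth is available.

\subsubsection{Impact of Imperfect CSI}
The same number $\nu=(1-\rho^2)N$ is both the height of the floor and the
latency needed to remove it. For fixed $\rho<1$, orthogonal access is therefore
an essentially optimal way to remove the floor. As $\rho\to1$, it becomes
wasteful, since about $1/(1-\rho^2)$ devices can share each digital slot on
average.

\subsection{Discussion of the Scope}

The converse concerns one round, a single receive antenna, and one fading
coefficient per device. It does not prevent an algorithm from correcting errors
in later rounds by means of feedback. Theorem~\ref{thm:converse} allows all
estimates to be strong, for example $|\hat h_k|=1$. For fixed $\rho$, the floor
is thus not caused by deep fades that a scheduler could foresee. The proof does
use the fact that the true gain has a positive conditional density near zero.
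We have not optimized the constants or the powers of $\ell$, and
Theorem~\ref{thm:main} does not determine the error inside the transition
window.

\section{Device Scheduling Design}

\subsection{Digital Transmission}

The scheme uses a random rotation before quantization \cite{suresh}, decoding
of integer sums one bit plane at a time \cite{ng11,slicing}, and computation
over subgroups of devices \cite{jeon}. The groups are chosen according to the
relative channel uncertainty of their members. Put
\begin{equation}
\Lambda=N\Gamma,\qquad b=\lceil\log_2(2\Lambda^2+1)\rceil\leq4\ell,\qquad
\tau=\frac{512\ell^2}{\Gamma}\leq\frac14,\qquad
\beta_k=\frac{256\,\ell\sigma^2}{|\hat h_k|^2}.
\end{equation}
We call $\beta_k$ the \emph{load} of device $k$.

All devices apply the same uniformly random orthogonal matrix to their inputs.
They round each entry to the nearest of $2^b$ equally spaced points from
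$-\Lambda$ to $\Lambda$, and write the index of that point in binary. A slot
has $bd$ channel uses and carries one bit $a\in\{0,1\}$ of each of its devices
per use. There are three cases.
\begin{itemize}
\item[1)] A device with $\beta_k>1$ has its own slot and sends
$a\sqrt{\Gamma/b}$. It is \emph{accepted} if $|h_k|^2\geq\tau$. The PS then
divides the received symbol by $h_k\sqrt{\Gamma/b}$.
\item[2)] Devices with $\beta_k\leq1$ and $|\hat h_k|^2\geq\tau$ are always
accepted. They are added to a group one at a time, and the group is closed as
soon as its total load exceeds $1$. Each group has one slot. Its members send
$a\sqrt{\Gamma\tau/b}/\hat h_k$, and the PS divides by $\rho\sqrt{\Gamma\tau/b}$.
\item[3)] The remaining devices are silent.
\end{itemize}
Every device uses energy at most $d\Gamma=nP$. The PS rounds the real part of
each scaled symbol to the nearest integer between zero and the number of
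devices in the slot. From these counts it forms the sum of the accepted
quantized vectors. It undoes the rotation and divides by the acceptance
probability $p$, which is the same for all devices. If the slots do not fit
into the round, all devices stay silent and the PS outputs $\mathbf 0$.

\subsection{Analog Transmission}

We use truncated channel inversion \cite{zhu} with the bias correction of
\cite{imperfect}. Devices with different channel strengths are placed in
different slots, so that weak devices do not restrict the power of strong ones.

Let $\tau_j=2^j\tau$. For $0\leq j<J$, class $j$ contains the devices with
$\tau_j\leq|\hat h_k|^2<\tau_{j+1}$. Class $J$ contains those with
$|\hat h_k|^2\geq\tau_J$. Each class has a slot of $d$ channel uses, in which
its members send $\sqrt{\Gamma\tau_j}\,\vs_k/\hat h_k$. This uses energy at
most $nP$. With $\vy^{(j)}$ denoting the output of slot $j$, the estimate is
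\begin{equation}
\hat\vu=e^{\tau}\sum_{j:\ \text{class $j$ nonempty}}
\frac{\Re\{\vy^{(j)}\}}{\rho\sqrt{\Gamma\tau_j}} .
\end{equation}

\section{Conclusion}

We have determined the minimax error of one round of wireless gradient
aggregation with imperfect CSI, up to logarithmic factors. The error floor of
analog AirComp is a property of the channel. Any code that removes it needs
about $(1-\rho^2)N$ channel uses and an energy of about $1/(1-\rho^2)$ per
parameter, and a simple digital scheme succeeds with these resources. Open
questions include the exact constant below the threshold, the shape of the
transition, and the extension to several antennas or fading blocks.

\appendices

\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

Replace $\chi_i$ by $1-\chi_i$ for $i>m/2$. This preserves degrees and turns
the set $\{t(\bm\chi)=t\}$ into the set of vectors of Hamming weight $w=t+m/2$.
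The average of a product of $j$ distinct variables over this set is
$\binom wj/\binom mj$, which is a polynomial of degree $j$ in $w$. Hence
$\overline G$ is a polynomial in $t$ of degree at most $2r-1$.

Let $\lambda_t=\prod_{t'\in\mathcal T\setminus\{t\}}t'/(t'-t)$ be the Lagrange
weights for evaluation at zero. There are $2r$ nodes, so these weights
reproduce $\overline G(0)$ and sum to one. For $1\leq i\leq r$,
\[
|\lambda_{\pm(2i-1)}|=\frac{((2r-1)!!)^2}{(2i-1)\,2^{2r-1}(r+i-1)!\,(r-i)!}
=\frac{\lambda_1}{2i-1}\prod_{j=1}^{i-1}\frac{r-j}{r+j}.
\]
Here $\lambda_1=2r\big(4^{-r}\binom{2r}r\big)^2\leq2/\pi$. Since
$(1-x)/(1+x)\leq e^{-2x}$ on $[0,1]$, the last product is at most
$e^{-i(i-1)/r}=e^{-(t^2-1)/(4r)}$, where $t=2i-1$. The bound in (\ref{weights})
follows from $(2/\pi)e^{1/4}<1$.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Fix a code with error $D$. Projecting $\hat\vu$ onto the ball of radius
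$N\sqrt d$ does not increase the error, so we may assume that $\phi$ is bounded.
Draw the inputs independently and uniformly from $\{\pm1\}^d$, independently of
$W$, $\vh$, and $\vz$. Write $\vz=\sum_k\vz_k$ with independent
$\vz_k\sim\mathcal{CN}(\mathbf 0,\mathbf I_n/N)$. The variables
$V_k=(\vs_k,h_k,\vz_k)$ are independent given $W$. Applying
Lemma~\ref{lem:known}(a) to $\ve=\hat\vu-\vu$ gives
\begin{equation}\label{parseval}
\sum_{A\subseteq[N]}\E\|\ve_A\|^2\leq Dd .
\end{equation}
For $B\subseteq[N]$, put $\vy_B=\sum_{l\in B}(h_l\vx_l+\vz_l)$ and
$\vu_B=\sum_{l\in B}\vs_l$.

\emph{Step 1: Decoders for partial sums.}
For $k\notin B$ and deterministic $\vy'\in\mathbb C^n$ and $\zeta\in\mathbb C$,
define
\begin{align*}
\Psi_B(\vy')&=\E\big[\phi(\vy'+\vy_{B^c},\vh,W)\mid W,\vh_B\big],\\
\Psi_{B,k}(\vy',\zeta)&=\E\big[\phi(\vy'+\vz_k+\vy_{B^c\setminus\{k\}},
\vh^{k\leftarrow\zeta},W)\mid W,\vh_B\big],
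\end{align*}
where $\vh^{k\leftarrow\zeta}$ is $\vh$ with its $k$th entry replaced by
$\zeta$. Both functions are determined by $(W,\vh_B)$. By conditional
independence,
\begin{equation}\label{partial}
\Psi_B(\vy_B)=\E[\hat\vu\mid W,V_B]=\vu_B+\sum_{A\subseteq B}\ve_A .
\end{equation}
For every $\zeta$, define $\Delta_{B,k}(\zeta)$ by the identity
\begin{equation}\label{delta}
\Psi_{B,k}(\vy_B+\zeta\vx_k,\zeta)=\Psi_B(\vy_B)+\vs_k+\Delta_{B,k}(\zeta).
\end{equation}
The function $\Delta_{B,k}$ is determined by $(W,V_B,\vs_k)$, because $\vx_k$
depends only on $(\vs_k,W)$. At $\zeta=h_k$, the left side of (\ref{delta})
equals $\E[\hat\vu\mid W,V_B,\vs_k,h_k]$. Therefore
$\Delta_{B,k}(h_k)=\E[\sum_{A\subseteq B}\ve_{A\cup\{k\}}\mid W,V_B,\vs_k,h_k]$.
Jensen's inequality and orthogonality give
\begin{equation}\label{deltabound}
\E\|\Delta_{B,k}(h_k)\|^2\leq\sum_{A\subseteq B}\E\|\ve_{A\cup\{k\}}\|^2 .
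\end{equation}

\emph{Step 2: Random crowds.}
Let $m=4r-2$, $\theta=\frac12N^{-1/(2r)}$, and
$\kappa=\lfloor\theta(N-1)/m\rfloor$. Since
$\theta(N-1)/m\geq N^{1-1/(2r)}/(16r)\geq1$, we have $\kappa\geq1$ and
\begin{equation}\label{kappa}
N/\kappa\leq32\,rN^{1/(2r)} .
\end{equation}
Independently of all previous variables, choose $k$ uniformly from $[N]$. Then
choose disjoint sets $B_1,\ldots,B_m$ of size $\kappa$ uniformly from
$[N]\setminus\{k\}$. From now on, $B=\bigcup_iB_i$ and
$B(\bm\chi)=\bigcup_{i:\chi_i=1}B_i$. Since $|B|\leq\theta(N-1)$ and
$\theta\leq1/2$, every fixed nonempty $A$ satisfies
\[
\Pr\{A\subseteq B\}\leq\theta^{|A|},\qquad
\Pr\{k\in A,\ A\setminus\{k\}\subseteq B\}\leq\frac{|A|}N\theta^{|A|-1}\leq\frac1N .
\]
Put $\Xi(\bm\chi)=\sum_{A\subseteq B(\bm\chi),\,|A|\geq2r}\ve_A$. Averaging
over the choices, and using (\ref{parseval}), (\ref{deltabound}), and
orthogonality, we obtain for each fixed $\bm\chi$
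\begin{equation}\label{twobounds}
\E\|\Delta_{B(\bm\chi),k}(h_k)\|^2\leq\frac{Dd}N,\qquad
\E\|\Xi(\bm\chi)\|^2\leq\theta^{2r}Dd=4^{-r}\frac{Dd}N .
\end{equation}

\emph{Step 3: A change of measure.}
Let $\xi$ be uniform on the disc $|\xi|^2\leq\tau$ and independent of
everything else. Put $q_k=e^{-2\rho^2|\hat h_k|^2/\sigma^2}$. Let $\Q$ be the
probability measure with density $q_k/q$ relative to the original one. This
density depends only on $(W,k)$, so all conditional laws given $(W,k)$ are
unchanged.

The conditional density of $h_k$ given $(W,k)$ satisfies
\[
f_k(\zeta)=\frac{e^{-|\zeta-\rho\hat h_k|^2/\sigma^2}}{\pi\sigma^2}
\geq\frac{q_k}{\pi\sigma^2}\,e^{-2|\zeta|^2/\sigma^2}.
\]
For an integer $t\neq0$, the variable $t\xi$ has density $1/(\pi\tau t^2)$ on
the disc $|\zeta|^2\leq\tau t^2$. On this disc,
$2|\zeta|^2/\sigma^2\leq t^2/(2r)$. Let $X(\cdot)\geq0$ be any random function
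determined by $(W,k,B_1,\ldots,B_m,V_B,\vs_k)$. Comparing the two densities and
using $\sigma^2/(q\tau)=N/M$ gives
\begin{equation}\label{change}
\E_\Q X(t\xi)\leq\frac NM\cdot\frac{e^{t^2/(2r)}}{t^2}\,\E X(h_k).
\end{equation}

\emph{Step 4: Recovering one input.}
Consider an observer who knows $\mathcal V=(W,k,B_1,\ldots,B_m,\xi,\vh_B)$ and
the $m$ vectors
\begin{equation}
\vp_i=\epsilon_i\xi\vx_k+\vy_{B_i},\qquad i=1,\ldots,m .
\end{equation}
For every $\bm\chi\in\{0,1\}^m$, we have
$\sum_i\chi_i\vp_i=t(\bm\chi)\xi\vx_k+\vy_{B(\bm\chi)}$. The observer can compute
\[
G(\bm\chi)=
\begin{cases}
\Psi_{B(\bm\chi),k}\big(\sum_i\chi_i\vp_i,\ t(\bm\chi)\xi\big), & t(\bm\chi)\neq0,\\
\Psi_{B(\bm\chi)}\big(\sum_i\chi_i\vp_i\big), & t(\bm\chi)=0,
\end{cases}
\]
and hence also the estimate
\[
\hat\vs=\sum_{t\in\mathcal T}\lambda_t\overline G(t)-\overline G(0).
\]
By (\ref{partial}) and (\ref{delta}),
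\[
G(\bm\chi)=G_0(\bm\chi)+\Xi(\bm\chi)
+\mathbf 1\{t(\bm\chi)\neq0\}\,\big(\vs_k+\Delta(\bm\chi)\big),
\]
where $\Delta(\bm\chi)=\Delta_{B(\bm\chi),k}(t(\bm\chi)\xi)$ and
\[
G_0(\bm\chi)=\sum_{i=1}^m\chi_i\vu_{B_i}
+\sum_{A\subseteq B,\ |A|\leq2r-1}\ve_A\prod_{i:\,A\cap B_i\neq\emptyset}\chi_i .
\]
In every realization, $G_0$ is a polynomial of degree at most $2r-1$. By
Lemma~\ref{lem:interp}, it makes no contribution to $\hat\vs$. Since
$\sum_t\lambda_t=1$,
\begin{equation}\label{identity}
\hat\vs-\vs_k=\sum_{t\in\mathcal T}\lambda_t\overline\Delta(t)
+\Big(\sum_{t\in\mathcal T}\lambda_t\overline\Xi(t)-\overline\Xi(0)\Big).
\end{equation}
Write $\|\cdot\|_\Q=(\E_\Q\|\cdot\|^2)^{1/2}$. Equations (\ref{twobounds}) and
(\ref{change}) and the triangle inequality give
$\|\overline\Delta(t)\|_\Q\leq|t|^{-1}e^{t^2/(4r)}\sqrt{Dd/M}$ for
$t\in\mathcal T$. By (\ref{weights}), the first sum in (\ref{identity}) has
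norm at most
\[
\sum_{t\in\mathcal T}\frac1{t^2}\sqrt{\frac{Dd}M}\leq\frac{\pi^2}4\sqrt{\frac{Dd}M}.
\]
Next, $q_k\leq1$ and $Nq\geq4M$, so (\ref{twobounds}) gives
$\|\Xi(\bm\chi)\|_\Q\leq2^{-r-1}\sqrt{Dd/M}$. The bracket in (\ref{identity})
has $2r+1$ terms with coefficients of modulus at most one, and
$(2r+1)2^{-r-1}\leq3/4$. As $\pi^2/4+3/4<4$, we conclude that
\begin{equation}\label{recover}
\E_\Q\|\hat\vs-\vs_k\|^2\leq16\,Dd/M .
\end{equation}

\emph{Step 5: The observations carry little information.}
Given $\mathcal V$, the variables $\vs_k,\vy_{B_1},\ldots,\vy_{B_m}$ are
independent, and $\vs_k$ is uniform. Thus the $\vp_i$ are independent given
$(\mathcal V,\vs_k)$, and
\begin{equation}\label{split}
I_\Q(\vs_k;\vp_1,\ldots,\vp_m\mid\mathcal V)
\leq\sum_{i=1}^mI_\Q(\vs_k;\vp_i\mid\mathcal V)
=\sum_{i=1}^m\E_\Q X_i(\epsilon_i\xi).
\end{equation}
Here $X_i(\zeta)=\ent(\zeta\vx_k+\vy_{B_i})-\ent(\vy_{B_i})\geq0$, with both
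entropies computed for the realized value of $(W,k,B_1,\ldots,B_m,\vh_B)$. We
bound each term in two ways.

First, $\vy_{B_i}$ contains independent Gaussian noise of variance $\kappa/N$
per entry. The capacity bound for this Gaussian channel gives
\begin{equation}\label{energy}
X_i(\epsilon_i\xi)\leq n\ln\left(1+\frac{\tau PN}\kappa\right)
\leq\frac{Nn}\kappa\,\tau P .
\end{equation}

Second, work under the original measure. Let $H(j)=\ent(\vy_S\mid W,\vh,S)$,
where $S$ is a uniformly random set of $j\geq1$ devices. Given $(W,\vh)$, the
summands $h_l\vx_l+\vz_l$ are independent. Apply Lemma~\ref{lem:known}(b) with
$\mathbf b$ the sum of $j$ randomly chosen summands and with
$\mathbf a,\mathbf c$ two further ones. This gives $H(j+2)+H(j)\leq2H(j+1)$.
Moreover, $H(1)\geq n\ln(\pi e/N)$. The Gaussian maximum entropy bound and
Jensen's inequality give
\[
H(j)\leq n\,\E\ln\Big(\pi e\Big(1+P\sum_l|h_l|^2\Big)\Big)\leq n\ln\big(\pi e(1+NP)\big).
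\]
Adding $\vz_k$ to $h_k\vx_k+\vy_{B_i}$ cannot decrease its entropy. By the
concavity of $H$,
\[
\E X_i(h_k)\leq H(\kappa+1)-H(\kappa)\leq\frac{H(\kappa+1)-H(1)}\kappa\leq\frac{nR}\kappa .
\]
Now (\ref{change}) with $t=\epsilon_i$ and $e^{1/(2r)}\leq2$ gives
\begin{equation}\label{bandwidth}
\E_\Q X_i(\epsilon_i\xi)\leq\frac{2Nn}\kappa\cdot\frac RM .
\end{equation}
Combining (\ref{kappa}), (\ref{split}), (\ref{energy}), and (\ref{bandwidth})
with $m\leq4r$ and $n=Td$, we obtain
\[
I_\Q(\vs_k;\vp_1,\ldots,\vp_m\mid\mathcal V)
\leq2^8r^2N^{1/(2r)}\,Td\,\min\left\{\frac RM,\tau P\right\}<\frac d4,
\]
where the last inequality is (\ref{hyp}). Lemma~\ref{lem:info} with $j=1$,
applied conditionally on $\mathcal V$, now gives
$\E_\Q\|\hat\vs-\vs_k\|^2>d/2$. Together with (\ref{recover}), this yields
$D>M/32$.

\section{Proof of Corollary~\ref{cor:lower}}\label{app:lower}

Parts (a) and (b) are trivial if $\sigma=0$. Otherwise, $|\hat h_k|^2$ is a
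standard exponential variable, so $q=\sigma^2/(1+\rho^2)$ and $M\geq N\tau/2$.

For (a), take $\tau=\sigma^2/(4r)$. Then $M\geq\nu/(8r)$, and the hypothesis of
(a) implies (\ref{hyp}) through the term $R/M$.

For (b), take $r=\lceil\ln N\rceil$. Then $N^{1/(2r)}\leq\sqrt e<2$, and
$N/\sqrt e\geq16(1+\ln N)$ for $N\geq200$. The choice
$\tau=\min\{\sigma^2/(4r),\,2^{-11}/(r^2\Gamma)\}$ satisfies (\ref{hyp})
through the term $\tau P$. Hence
$D^*\geq N\tau/64\geq2^{-17}r^{-2}\min\{\nu,\omega\}$.

For (c), use independent uniform sign inputs. Put
$\tau=\min\{1/(8\Gamma),(8N\Gamma)^{-1/2}\}$ and $A=\{k:|h_k|^2\leq\tau\}$.
Condition on $W$, $\vh$, and the inputs outside $A$. The codewords of the
devices in $A$ are then independent, and their received sum has total variance
at most $|A|\tau nP$. So $\vy$ carries at most $|A|\tau\Gamma d$ nats about
$\sum_{k\in A}\vs_k$. Lemma~\ref{lem:info} gives
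$D\geq\E[\,|A|(1-2|A|\tau\Gamma)\,]$. The size $|A|$ is binomial with success
probability $p_0=1-e^{-\tau}\in[\tau/2,\tau]$, so $\E|A|^2\leq Np_0(1+N\tau)$.
Therefore
\[
D\geq Np_0\,(1-2\tau\Gamma-2\tau^2N\Gamma)\geq\frac{Np_0}2\geq\frac{N\tau}4
\geq\frac1{32}\min\{\sqrt\omega,\omega\}.
\]

\section{Proof of Theorem~\ref{thm:digital}}\label{app:digital}

We use $\ell\geq5$ and $\omega\geq1/\Lambda$ throughout. All errors below are
normalized by $d$.

\emph{Number of slots.}
Every closed group has load greater than $1$. The number of slots is thus at
most $1+S$, where $S=\sum_k\min\{1,\beta_k\}$. Splitting the expectation at
$|\hat h_k|^2=1/N$ gives
\[
\E S\leq1+256\,\ell\nu(1+\ln N)\leq1+512\,\ell^2\nu .
\]
The summands are independent and lie in $[0,1]$. Hence $\E e^S\leq e^{2\E S}$,
and $\Pr\{S>2\E S+3\ell\}\leq\Lambda^{-3}$. Since
$b(1+2\E S+3\ell)\leq16\ell^2+2^{12}\ell^3\nu\leq T$, the slots fit except with
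probability $\Lambda^{-3}$. This event contributes at most
$N^2\Lambda^{-3}\leq\omega$ to $D$. It remains to analyze the scheme as if the
slots always fit. Its error is then the sum of three vectors.

\emph{Missing devices.}
The acceptance indicators are independent and identically distributed. A device
is rejected only if $|\hat h_k|^2<\tau$ or $|h_k|^2<\tau$. So
$p\geq1-2\tau\geq1/2$, and the mean squared error due to missing devices is at
most $N(1-p)/p\leq4N\tau=2^{11}\ell^2\omega$.

\emph{Quantization.}
An entry $x$ of a rotated input has $\E x^4\leq3$. The grid spacing is at most
$1/\Lambda$. The squared rounding error, including overload, is therefore at
most $(1+x^4)/\Lambda^2$, whose mean is at most $4/\Lambda^2$. By the triangle
inequality over devices, the contribution is at most
$4N^2/(p\Lambda)^2\leq16/\Gamma^2\leq\omega$.

\emph{Symbol errors.}
Every group has load at most $2$. Given $W$, the real part of a scaled symbol
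of a group $\mathcal G$ equals the desired count plus a centered Gaussian
variable of variance at most
\[
\sum_{k\in\mathcal G}\frac{\sigma^2}{2\rho^2|\hat h_k|^2}+\frac b{2\rho^2\Gamma\tau}
\leq\frac1{128\ell}+\frac1{128\ell}=\frac1{64\ell}.
\]
For an accepted device with its own slot, the variance given $(W,h_k)$ is at
most $b/(2\Gamma\tau)$, which is smaller. Each count is thus wrong with
probability at most $e^{-8\ell}=\Lambda^{-8}$. One entry of the sum depends on
at most $Nb$ counts. Its decoded and correct values both lie in
$[-N\Lambda,N\Lambda]$. The contribution is at most
$(2N\Lambda/p)^2Nb\,\Lambda^{-8}\leq64\ell\Lambda^{-3}\leq\omega$.

Altogether,
$D\leq3(2^{11}\ell^2\omega+\omega+\omega)+\omega\leq2^{13}\ell^2\omega$.

\section{Proof of Theorem~\ref{thm:analog}}\label{app:analog}

The estimate is $\sum_k\alpha_k\vs_k$ plus noise, where
\[
\alpha_k=e^\tau\,\mathbf 1\{|\hat h_k|^2\geq\tau\}
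\left(1+\frac\sigma\rho\,\Re\Big\{\frac{v_k}{\hat h_k}\Big\}\right).
\]
The $\alpha_k$ are independent and have mean one. As in \cite{imperfect}, their
variance is
\[
e^\tau-1+\frac{e^{2\tau}\sigma^2}{2\rho^2}\int_\tau^\infty\frac{e^{-x}}x\,\mathrm dx
\leq2\tau+8\sigma^2\left(1+\ln\frac1\tau\right).
\]
This gives the first two terms of (\ref{analog}). The noise has mean zero given
the channels. Class $j$ is nonempty with probability at most
$\min\{1,N\tau_j\}$. For $j<J$ this is a union bound, and for $j=J$ it holds
because $\tau_J\geq1$. The noise variance per entry is therefore at most
\[
\frac{e^{2\tau}}{2\rho^2}\sum_{j=0}^J\frac{\min\{1,N\tau_j\}}{\Gamma\tau_j}
\leq8\min\left\{\frac2{\Gamma\tau},\ (J+1)\omega\right\}.
\]

\end{document}
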